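\documentclass[showkeys,twocolumn,amsmath,amssymb,prb]{revtex4}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A proof by symmetry of the incomplete beta function law for parallel tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of the incomplete beta function law of Predescu, Predescu, and Ciobanu. The probability of rejecting a parallel tempering swap is the average sign of the energy difference between the two replicas. This average is a smooth odd function of the temperature gap, and so is its incomplete beta approximation. The parameter of the law makes their slopes equal, so they differ by a term of third order. For harmonic oscillators, one change of variables shows that they coincide. The proof requires neither the computation of second-order terms nor a separate evaluation of the potential fluctuations of the oscillator. The same representation yields the leading error term and the large-dimension limit of the law.
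\end{abstract}

\keywords{parallel tempering, replica exchange, rejection probability, incomplete beta function}

\maketitle

\section{Introduction}

Parallel tempering\cite{Gey91,Huk96} simulates several copies of a system at different temperatures and lets them trade configurations. If $V$ is the potential, a configuration $\bx$ at the inverse temperature $\beta$ is exchanged with a configuration $\bx'$ at $\beta'$ with probability
\begin{equation}
\label{eq:rule}
\min\left\{1,e^{(\beta'-\beta)[V(\bx')-V(\bx)]}\right\}.
\end{equation}
The equilibrium average $Ac(\beta,\beta')$ of this quantity dictates how closely the temperatures must be spaced. Predescu, Predescu, and Ciobanu\cite{Pre04} proved that $Ac$ equals an incomplete beta function up to an error $O(|R-1|^3)$, where $R=\beta'/\beta$, and that there is no error for harmonic oscillators. The system enters their formula through one number, the mean absolute difference of two independent energies.

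Their proof has three parts. First, two averages are expanded through second order, and the quadratic terms are found to cancel in their quotient. Second, this result is applied again, to an auxiliary oscillator of noninteger dimension. Third, the acceptance probability and the mean absolute energy difference of that oscillator are obtained in an appendix, by evaluating two double integrals. Syed \emph{et al.}\ later extended the cubic estimate of the first part in their theory of the communication barrier,\cite{Sye22} and then to nonlinear annealing paths.\cite{Sye21}

In this article, we replace these computations by a symmetry. The starting point is known: Kofke\cite{Kof02} expressed the acceptance probability exactly through the overlap of the two energy distributions and applied the result to systems of constant heat capacity. Equation~(\ref{eq:sign}) below is a form of his identity that allows for ties, and it has a counterpart in Hamiltonian Monte Carlo.\cite{Cal21} We also use the classical relation between gamma and beta variables.\cite{Coo08} Both facts are rederived in the text. By themselves, they shorten only the first of the two double integrals. Our observation is that the identity, continued to negative temperature gaps, defines a smooth odd function whose slope is the mean absolute energy difference. This removes the second-order expansions, the auxiliary oscillator, and the second double integral. We are not aware of an earlier proof of the law along these lines.

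Section~II contains the whole proof. In Section~III, we deduce the leading error term and the limiting theorem of Ref.~\onlinecite{Pre04}. In Section~IV, a two-level system shows that the exponent $3$ is the best possible.

\section{The incomplete beta function law}

Let $V$ be a real measurable potential, bounded from below, on a configuration space with a $\sigma$-finite measure $\ud\bx$. We shift the energy so that $V\geq 0$. We assume that $Q(\beta)=\int e^{-\beta V}\ud\bx$ is finite on an open interval $J\subset(0,\infty)$, in which all inverse temperatures are taken. We exclude potentials that are constant almost everywhere, for which every swap is accepted and the parameter of the law is undefined.

Describe the two inverse temperatures by their midpoint $\bar\beta$ and their relative gap $t$:
\[
\beta=(1-t)\bar\beta,\quad \beta'=(1+t)\bar\beta,\quad t=\frac{R-1}{R+1}.
\]
Since $Ac$ is symmetric, we evaluate it only for $t\geq0$. However, we define the joint density of the replicas,
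\[
p_t(\bx,\bx')=\frac{e^{-\beta V(\bx)-\beta'V(\bx')}}{Q(\beta)Q(\beta')},
\]
and the corresponding average $\langle\,\cdot\,\rangle_t$ for both signs of $t$. Set
\[
D=\bar\beta\,[V(\bx)-V(\bx')],\qquad M(\bar\beta)=\langle|D|\rangle_0>0 .
\]
Because $p_t$ is proportional to $p_0e^{tD}$, the average sign of $D$ is
\begin{equation}
\label{eq:rho}
\rho(t)=\langle\sgn D\rangle_t=\frac{\langle e^{tD}\sgn D\rangle_0}{\langle e^{tD}\rangle_0},
\end{equation}
where $\sgn 0=0$. This function is smooth in $(\bar\beta,t)$. Indeed, $\sgn D$ does not depend on the temperatures, and the bound $V^ke^{-\beta V}\leq k!\,\epsilon^{-k}e^{-bV}$, valid for $b\in J$, $\epsilon>0$, and $\beta\geq b+\epsilon$, justifies differentiation under the integral sign to any order.

\begin{proposition}
The function $\rho$ is odd, its slope at $t=0$ is $M(\bar\beta)$, and
\begin{equation}
\label{eq:sign}
Ac(\beta,\beta')=1-\rho(t)\qquad(t\geq0).
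\end{equation}
\end{proposition}

\emph{Proof.} Exchanging $\bx$ and $\bx'$ turns $p_t$ into $p_{-t}$ and $D$ into $-D$. Hence $\rho$ is odd. By Eq.~(\ref{eq:rho}), its slope at the origin is $\langle|D|\rangle_0-\rho(0)\langle D\rangle_0=M(\bar\beta)$.

The exponential in Eq.~(\ref{eq:rule}) is $e^{-2tD}=p_{-t}/p_t$. For $t\geq 0$, a swap can therefore be rejected only if $D>0$, and the same exchange gives
\[
1-Ac=\int_{D>0}(p_t-p_{-t})=\int_{D>0}p_t-\int_{D<0}p_t,
\]
which is $\rho(t)$. \hfill$\Box$

\medskip

We now write the beta distribution in a variable that displays its own symmetry. For $d>0$, let
\[
m(d)=2^{2-d}B(d/2,d/2)^{-1},
\]
where $B$ is Euler's beta function. The substitution $\theta=(1-s)/2$ carries the probability density $[\theta(1-\theta)]^{d/2-1}/B(d/2,d/2)$ on $(0,1)$ into the even probability density
\[
f_d(s)=\tfrac12\,m(d)\,(1-s^2)^{d/2-1},\qquad -1<s<1,
\]
and the condition $\theta<1/(1+R)$ into $s>t$. Consequently,
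\begin{equation}
\label{eq:beta}
\frac{2}{B(d/2,d/2)}\int_0^{\frac1{1+R}}[\theta(1-\theta)]^{d/2-1}\ud\theta=1-F_d(t),
\end{equation}
where
\[
F_d(t)=\int_{-t}^{t}f_d(s)\,\ud s .
\]
Like $\rho$, the function $F_d$ is smooth and odd. Its slope at the origin is $m(d)$.

\begin{theorem}[Incomplete beta function law\cite{Pre04}]
The equation $m(d)=M(\bar\beta)$ has exactly one solution $d=d(\bar\beta)>0$. With this value of $d$,
\begin{multline}
\label{eq:law}
Ac(\beta,\beta')=\frac{2}{B(d/2,d/2)}\int_0^{\frac1{1+R}}[\theta(1-\theta)]^{d/2-1}\ud\theta\\
+O\left(|R-1|^3\right)
\end{multline}
as $R\downarrow1$, uniformly for $\bar\beta$ in compact subsets of $J$. For an $n$-dimensional harmonic oscillator, $d=n$ and the error is zero for all $R\geq1$.
\end{theorem}

\emph{Proof.} Since $f_d$ has total mass one,
\[
\frac1{m(d)}=\int_0^1(1-s^2)^{d/2-1}\ud s .
\]
As $d$ runs over $(0,\infty)$, the integrand decreases strictly from $(1-s^2)^{-1}$ to $0$. The integral thus decreases strictly and continuously from $\infty$ to $0$. So $d$ exists, is unique, and depends continuously on $M$.

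By Eqs.~(\ref{eq:sign}) and (\ref{eq:beta}), the error in Eq.~(\ref{eq:law}) is $F_d(t)-\rho(t)$. This is a smooth odd function with zero slope at the origin. By Taylor's theorem it is $O(t^3)$, and $0\leq t\leq R-1$. The estimate is locally uniform in $\bar\beta$ because the third $t$-derivative of the error is continuous in $(\bar\beta,t)$.

For the oscillator, choose coordinates in which $V(\bx)=|\bx|^2$ on $\mathbb{R}^n$. Under $p_t$, the variables $u=\beta V(\bx)$ and $u'=\beta'V(\bx')$ have a joint density proportional to $(uu')^{n/2-1}e^{-u-u'}$. Put
\begin{equation}
\label{eq:change}
u=r(1+s),\qquad u'=r(1-s),
\end{equation}
with $r>0$ and $|s|<1$. The Jacobian is $2r$, so the density of $(r,s)$ is proportional to $r^{n-1}e^{-2r}(1-s^2)^{n/2-1}$, and $s$ has the density $f_n$. Moreover,
\[
D=\frac{u}{1-t}-\frac{u'}{1+t}=\frac{2r}{1-t^2}\,(s+t).
\]
As $f_n$ is even, it follows that
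\[
\rho(t)=\int_{-1}^1\sgn(s+t)f_n(s)\,\ud s=F_n(t).
\]
Comparing slopes at $t=0$ gives $M(\bar\beta)=m(n)$. Hence $d=n$, and the error $F_d-\rho$ vanishes identically. \hfill$\Box$

\medskip

The last paragraph uses only that the density of states at the energy $U>0$ is proportional to $U^{n/2-1}$. It holds for every real $n>0$, and so recovers both formulas of Appendix~A of Ref.~\onlinecite{Pre04} in their full generality.

\section{Consequences of the proof}

The two results of this section are not needed for Theorem~1. The first identifies its error term. The second recovers the limit that governs the loss of efficiency in high dimension.

\subsection{The leading error term}

The distribution of $D$ under $p_0$ is symmetric. Averaging the numerator and the denominator of Eq.~(\ref{eq:rho}) over $D\mapsto-D$, we obtain
\begin{equation}
\label{eq:hyp}
\rho(t)=\frac{\langle\sinh(t|D|)\rangle_0}{\langle\cosh(t|D|)\rangle_0},
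\end{equation}
which is a symmetrized form of Eq.~(6) in the arXiv version of Ref.~\onlinecite{Pre04}. Let $C_V=\langle D^2\rangle_0/2$ be the configurational heat capacity at $\bar\beta$, in units of $k_B$, and write $M=M(\bar\beta)$.

\begin{proposition}
The error in Eq.~(\ref{eq:law}) equals
\begin{equation}
\label{eq:err}
\frac{t^3}{6}\left[(6C_V+2-d)M-\langle|D|^3\rangle_0\right]+O(t^5).
\end{equation}
\end{proposition}

\emph{Proof.} The definition of $F_d$ and Eq.~(\ref{eq:hyp}) give
\begin{align*}
F_d(t)&=Mt-\tfrac16(d-2)Mt^3+O(t^5),\\
\rho(t)&=Mt+\left(\tfrac16\langle|D|^3\rangle_0-MC_V\right)t^3+O(t^5).
\end{align*}
Subtract the second line from the first. \hfill$\Box$

\medskip

The empirical law of Ref.~\onlinecite{Pre04} uses $2C_V$ in place of $d$. Its error is again an odd function of $t$, now equal to $[m(2C_V)-M]\,t+O(t^3)$. It is thus of third order precisely when $d=2C_V$.

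\subsection{The limit of large dimension}

By Eq.~(\ref{eq:beta}) and the relation $1/(1+R)=(1-t)/2$, the second theorem of Ref.~\onlinecite{Pre04} can be stated as follows.

\begin{theorem}
If $\sqrt n\,t_n\to2\alpha>0$ as $n\to\infty$, then $1-F_n(t_n)\to1-\operatorname{erf}(\sqrt2\,\alpha)$.
\end{theorem}

\emph{Proof.} For the oscillator, $u$ and $u'$ are independent, and each is a sum of $n$ independent copies of a fixed variable of mean $1/2$ and variance $1/2$. By Eq.~(\ref{eq:change}), the central limit theorem, and the law of large numbers,
\[
\sqrt n\,s=\frac{(u-u')/\sqrt n}{(u+u')/n}
\]
converges in distribution to a standard normal variable $Z$. Hence $F_n(t_n)=P(|s|<t_n)$ tends to $P(|Z|<2\alpha)=\operatorname{erf}(\sqrt2\,\alpha)$. \hfill$\Box$

\medskip

To keep the acceptance probability of an oscillator at a fixed value in $(0,1)$, the gap $t$ must therefore shrink as $n^{-1/2}$.

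\section{An exactly solvable example}

Consider a particle in the interval $[0,1+e^2]$, with $V=0$ on $[0,1]$ and $V=2$ elsewhere. At $\bar\beta=1$, the two energies are equally likely, so $|D|$ takes the values $0$ and $2$ with probability $1/2$ each under $p_0$. Thus $M=1$, $d=2$, and $F_d(t)=t$. On the other hand, Eq.~(\ref{eq:hyp}) gives
\[
\rho(t)=\frac{\sinh 2t}{1+\cosh2t}=\tanh t .
\]
The error of the law is exactly
\[
t-\tanh t=\tfrac13t^3+O(t^5).
\]
This agrees with Eq.~(\ref{eq:err}), since $C_V=1$ and $\langle|D|^3\rangle_0=4$, and it shows that the exponent in Theorem~1 cannot be raised. For $R=3/2$, the acceptance probability is $0.8026$ to four places, whereas the law predicts $0.8$.

\section{Summary and conclusions}

The incomplete beta function law compares two smooth odd functions of the temperature gap. One is the average sign of the energy difference between the replicas, and the other is the same average for a harmonic oscillator. The equation for the effective dimension matches their slopes, and the exchange symmetry of the replicas forbids a quadratic term. The argument uses no structure of the configuration space, so it applies to lattice models as well as to continuous systems.

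\end{document}
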